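\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb}

\title{Opinion Dynamics with Symmetric Confidence\\ Need Not Converge for a Continuum of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\def\cO{\mathcal O}
\def\cD{\mathcal D}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\eps{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\maketitle

\begin{abstract}
In the set-based confidence opinion dynamics (SCOD), an agent with opinion $\xi$ averages the opinions lying in $\xi+\cO$. If $\cO$ is symmetric and contains a neighborhood of zero, every finite population reaches an equilibrium. We show that this convergence criterion fails for a continuum of agents. For the homogeneous Hegselmann-Krause model in the maximum norm, in a fixed but large dimension, we construct a compactly supported initial density from which even the mean opinion oscillates forever. No agent is stubborn, and all trust is mutual. Dimension six suffices if $\cO$ may be a finite union of boxes. In finite samples from these densities, the number of swings of the mean opinion tends to infinity with the sample size.

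Clustering, in contrast, survives. For every symmetric set containing a given ball around zero, opinions from a given bounded region are close to a bounded number of clusters during most of any long time window. The required window length, which we do not compute explicitly, depends neither on the population nor on the shape of $\cO$.
\end{abstract}

\section{Introduction}

In the Hegselmann-Krause (HK) model~\cite{HK}, agents repeatedly average the opinions that are close to their own. Zabarianska and Proskurnikov~\cite{ZP} asked how much of its behavior is due to measuring closeness by a distance, and replaced the confidence ball by an arbitrary set $\cO$. Their main theorem identifies \emph{reciprocity} as the source of convergence: if $\cO=-\cO$ contains a neighborhood of zero, then a finite group without stubborn agents freezes in finite time. The periodic orbits found in~\cite{ZP}, and later in~\cite{ET,PZ}, all involve trust that is not returned, caused by an asymmetric set, by stubborn agents or by unequal radii.

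The proof in~\cite{ZP} rests on the theory of type-symmetric averaging~\cite{Lorenz}. It uses that the weights which two agents give each other differ by a factor of at most $n$, the size of the group. It therefore says nothing about the limit $n\to\infty$, where the state is a distribution of opinions. Blondel, Hendrickx and Tsitsiklis~\cite{BHT} studied this limit for the scalar HK model, obtained partial results and conjectured convergence; see also~\cite{Wedin}. For related models whose \emph{weights} are symmetric, convergence of the distribution is known in every dimension~\cite{CFT,HO}. These facts suggest that reciprocity should force convergence in populations of any size.

\subsubsection*{Objectives} We determine which conclusions of~\cite{ZP} hold independently of the population size. This also bears on the question, left open in~\cite{ZP}, of how the convergence time depends on $\cO$ and $n$.

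\subsubsection*{Contributions} Clustering and convergence turn out to behave differently.

\noindent\emph{(i)} For symmetric sets containing a given ball, and opinions in a given bounded region, the time-averaged disagreement between neighbors tends to zero uniformly over all sets and all populations (Theorem~\ref{thm.cluster}).

\noindent\emph{(ii)} The clusters need not come to rest. For the $\ell_\infty$ ball in some dimension, and for a finite union of boxes in $\RR^6$, there is a compactly supported initial density whose mean opinion has no limit (Theorem~\ref{thm.main}). To our knowledge, these are the first divergent distributions for a homogeneous symmetric HK rule with bounded opinions in $\RR^d$.

\noindent\emph{(iii)} Large random samples from these densities perform arbitrarily many oscillations of a fixed amplitude before they freeze.

\subsubsection*{Structure of the paper} Section~\ref{sec.model} defines the model and explains the mechanism on an example. The results are stated in Section~\ref{sec.main} and proved in Section~\ref{sec.proofs}. Open problems are collected in Section~\ref{sec.concl}.

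\section{The Model Definition and an Example}\label{sec.model}

\subsubsection{\bf Opinions} The state at time $t=0,1,\ldots$ is a compactly supported probability measure $\mu_t$ on $\RR^d$. The coordinates are called \emph{topics}, and $|\cdot|$ is the Euclidean norm.

\subsubsection{\bf Confidence set} An agent with opinion $\xi$ trusts the opinions in $\xi+\cO$, where $\cO\subseteq\RR^d$ is a Borel set.
\begin{assum}[\bf Local trust]\label{asm.ball}
$\cO\supseteq\{\xi:|\xi|<r\}$, where $r>0$.
\end{assum}

\subsubsection{\bf Update rule} For $\xi\in\supp\mu$ one has $\mu(\xi+\cO)>0$, and we put
\begin{equation}\label{eq.scod}
\Phi_\mu(\xi)=\frac{\int_{\xi+\cO}\eta\,d\mu(\eta)}{\mu(\xi+\cO)},\qquad
\mu_{t+1}=\mu_t\circ\Phi_{\mu_t}^{-1}.
\end{equation}
If $\mu_0$ is the empirical measure of $n$ opinions, this is the SCOD of~\cite{ZP} without stubborn agents.

\subsection{The Continuum SCOD vs. Previously Known Models}

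For $\cO=(-1,1)$, rule~\eqref{eq.scod} is the continuum model of~\cite{BHT}. That paper also contains a divergent example with countably many agents, but their total mass is infinite and their opinions are unbounded. For $\cO=[-1,1]^d$ one obtains the HK model in the maximum norm~\cite{DV}.

The models in~\cite{CFT,HO} do not normalize the weights by $\mu(\xi+\cO)$. They preserve the mean opinion, and the second moment is a Lyapunov function. Both properties fail for~\eqref{eq.scod}. The energy available for Euclidean balls~\cite{BHT,BBCN} does not apply to general sets, and the $s$-energy bounds~\cite{Chazelle} grow with $n$.

\subsection{Nearly Stubborn Agents}

The following example serves only as a guide to the proof.
\begin{example}\label{ex.anchor}
Let $\cO=[-1,1]$ and $m\ll M$. Put a \emph{carrier} of mass $m$ at $0$, two \emph{anchors} of mass $M$ just outside $\pm1$, and two \emph{satellites} of mass $m$ just inside $\pm1$. The carrier trusts the satellites but not the anchors. It holds each satellite at distance about $m/M$ from its anchor, so the anchors move by only about $m^2/M^2$ per step. Yet the satellites make up two thirds of the carrier's average.
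\end{example}

For the carrier, the satellites thus act like stubborn agents. With more topics, the carrier can shuttle between them and a group of unit mass, shifting that group by an amount of order $m$ on each trip. In $1/m$ trips the group moves a distance of order one, while the anchors move by $O(m)$. Successive generations of light agents with summable masses can then push the group back and forth forever. The main difficulty is to store infinitely many generations in a bounded region, since agents with the same neighbors merge at once.

\section{Large Populations with a Symmetric Confidence Set}\label{sec.main}

\begin{assum}[\bf Symmetry]\label{asm.sym}
$\cO=-\cO$.
\end{assum}

The \emph{disagreement} of a state is the mean distance from a random agent to a random opinion that this agent trusts:
\[
\cD(\mu)=\int\frac{\int_{\xi+\cO}|\eta-\xi|\,d\mu(\eta)}{\mu(\xi+\cO)}\,d\mu(\xi).
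\]
For a finite group, $\cD=0$ holds exactly at the clustered states of~\cite{ZP}.

\subsection*{Main Results: Clustering without Convergence}

\begin{theorem}\label{thm.cluster}
Fix $r>0$ and a closed ball $X\subset\RR^d$, partitioned into $N$ Borel cells of diameter less than $r$. There is a sequence $\omega_T\to0$, depending only on $X$ and $r$, such that
\[
\frac1T\sum_{t=s}^{s+T-1}\cD(\mu_t)\le\omega_T\qquad\forall s\ge0,\ T\ge1
\]
for every $\cO$ obeying Assumptions~\ref{asm.ball},~\ref{asm.sym} and every $\mu_0$ supported in $X$. Moreover, $\mu_t$ is within $1$-Wasserstein distance $N\sqrt{r\cD(\mu_t)}$ of a measure with at most $N$ atoms.
\end{theorem}

\begin{theorem}\label{thm.main}
There are an integer $d$ and a symmetric finite union of compact intervals $J$, with $0$ in its interior, such that the following holds for each of the sets
\[
\cO=[-1,1]^d\qquad\text{and}\qquad\cO=J\times[-1,1]^5 .
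\]
There exist a compactly supported, absolutely continuous $\mu_0$, a topic $w$, a number $c>0$ and times $t_1<t_2<\ldots$ with these properties.

(A) The mean opinion $\int w\,d\mu_{t_g}$ is greater than $c$ for odd $g$ and less than $-c$ for even $g$. In particular, $\mu_t$ has no weak limit.

(B) A fixed set of agents of positive measure has $w>0.1$ at the times $t_g$ with odd $g$, and $w<-0.1$ at those with even $g$.

(C) Start the $n$-agent SCOD from the first $n$ terms of an i.i.d.\ sequence with law $\mu_0$. Almost surely, for every $k$ and all sufficiently large $n$, its mean opinion obeys the inequalities in (A) for $g=1,\ldots,k$.
\end{theorem}

\subsection{Discussion}

Both sets in Theorem~\ref{thm.main} satisfy Assumptions~\ref{asm.ball} and~\ref{asm.sym}. Every finite sample therefore freezes by~\cite[Theorem~1]{ZP}, but by (C) the distance traveled by its mean opinion tends to infinity with $n$. This differs from the known slow convergence~\cite{BHT,WH}, where clusters take a long time to drift together.

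In continuous time, symmetric weights and local trust make almost every agent converge~\cite[Theorem~1.3]{HO}. Theorem~\ref{thm.main} shows that for rule~\eqref{eq.scod}, a symmetric trust relation and local trust do not even give convergence in distribution.

Three ingredients of the proof have precedents. The slow drift in Example~\ref{ex.anchor} is that of the dumbbell configuration in~\cite{WH}. The two-step cycle of our carriers, and the routers below, use the escape mechanism of~\cite{PZ}, in which an agent loses its neighbors by moving to their average; compare~\cite[Example~4]{ZP}. Paying for a non-summable motion with a summable drift of outer clusters appears in~\cite[Theorem~1.2]{HO}, where the weights are prescribed externally and the distribution converges.

The results have limits. The sequence $\omega_T$ comes from a compactness argument. In Theorem~\ref{thm.main} the density is finely tuned, the oscillating fraction is small, and $d$ is not optimized. The theorem makes no claim about Euclidean balls, including the scalar interval of~\cite{BHT}.

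\section{Technical Proofs}\label{sec.proofs}

\subsection*{Part I: Proof of Theorem~\ref{thm.cluster}}

\subsubsection*{\bf Step 1 - A compact space of trajectories}
Given a trajectory, draw $\xi$ from $\mu_t$, put $\xi'=\Phi_{\mu_t}(\xi)$, and draw $\eta$ from $\mu_t$ conditioned on $\xi+\cO$. The law $\pi_t$ of $(\xi,\xi',\eta)\in X^3$ has three properties.

(a) The law of $\xi'$ is $\mu_{t+1}$, and $\EE[\eta\mid\xi,\xi']=\xi'$.

(b) If $f(\xi,\xi',\eta)\ge0$ vanishes for $|\xi-\eta|\ge r$, then
\[
\EE f(\xi,\xi',\eta)\ge\EE\int f(\xi,\xi',y)\,d\mu_t(y).
\]

(c) If $0\le f\le1$ and $\alpha>0$, then
\[
\EE f(\xi,\eta)\le\alpha^{-1}\EE f(\eta,\xi)+N\alpha .
\]

Property (b) follows from Assumption~\ref{asm.ball} and $\mu_t(\xi+\cO)\le1$. For (c), the points with $\mu_t(\xi+\cO)<\alpha$ lie in cells of mass less than $\alpha$, so they contribute at most $N\alpha$. The other points contribute at most $\alpha^{-1}\iint_{\eta-\xi\in\cO}f(\xi,\eta)\,d\mu_t\,d\mu_t$. By Assumption~\ref{asm.sym}, this is at most $\alpha^{-1}\EE f(\eta,\xi)$.

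Let $\Omega$ consist of \emph{all} sequences $(\pi_t)_{t\ge0}$ of probability measures on $X^3$ that satisfy (a)--(c), with $\mu_t$ denoting the law of $\xi$. Each condition holds for bounded Borel test functions once it holds for continuous ones. Hence $\Omega$ is a compact metrizable space in the product of the weak topologies. It is invariant under the time shift, and $\cD=\EE_{\pi_0}|\eta-\xi|$ is continuous on it.

\subsubsection*{\bf Step 2 - Recurrent points}
Let $(\pi_t)\in\Omega$ be the limit of its own shifts by some times $t_j\to\infty$. We show that $\cD=0$ at this point.

Call a finite set $Z$ of atoms of $\mu_0$ \emph{settled} if, for every $t$, one has $\xi=\eta$ almost surely on the event $\{\xi\in Z\text{ or }\eta\in Z\}$. By (a), each $z\in Z$ is then an atom of every $\mu_t$. By (b), $\mu_t$ has no other mass at distance less than $r$ from $z$. Thus $Z$ has at most $N$ points, and we take a maximal settled set, possibly empty. Let $\nu_t$ be the restriction of $\mu_t$ to $X\setminus Z$. It suffices to prove that $\nu_0=0$. Suppose otherwise, and put $X_t=\conv\supp\nu_t$.

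By (c), the law of $\eta$ is absolutely continuous with respect to $\mu_t$. So $\xi\notin Z$ implies $\eta\in\supp\nu_t$ and $\xi'\in X_t$, while $\xi\in Z$ implies $\xi'\in Z$. Hence $X_{t+1}\subseteq X_t$. Since $\nu_{t_j}\to\nu_0$, all the sets $X_t$ coincide.

Let $z$ be a point of $X_0$ farthest from the origin, and put $\ell(y)=z\cdot(z-y)$. Then $\ell>0$ on $X_0\setminus\{z\}$, and $z\in\supp\nu_t$ for all $t$. By (a) and (b), almost surely on $\{\xi\notin Z\}$,
\begin{equation}\label{eq.extreme}
\ell(\xi')\ge I_t(\xi):=\int_{|y-\xi|<r}\ell(y)\,d\nu_t(y).
\end{equation}
If $\xi\in\supp\nu_t$ and $I_t(\xi)=0$, then $\xi=z$, and $z$ is an atom of $\mu_t$ with no other mass at distance less than $r$. Such a point $\xi$ exists for every $t$. Indeed, $z\in\supp\nu_{t+1}$ and~\eqref{eq.extreme} show that $I_t$ has infimum $0$ on the compact set $\supp\nu_t$, and $I_t$ is lower semicontinuous.

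By~\eqref{eq.extreme}, $\xi'=z$ implies $\xi=z$. So $\mu_t\{z\}$ is non-increasing. As $z$ is uniformly isolated, $\mu_{t_j}\{z\}\to\mu_0\{z\}$, and this mass is constant. Therefore $\xi=z$ implies $\xi'=z$, which by (a) implies $\eta=z$. By (c), $\eta=z$ in turn implies $\xi=z$. Thus $Z\cup\{z\}$ is settled, a contradiction.

\subsubsection*{\bf Step 3 - Uniformity}
Let $\omega_T$ be the maximum over $\Omega$ of the average of $\cD$ along $T$ shifts. If $\omega_T\not\to0$, the empirical measures of maximizing orbit segments have a limit point that is shift-invariant and gives $\cD$ a positive integral. By Poincar\'e's theorem, almost every point of an invariant measure is recurrent. This contradicts Step~2.

Finally, let $Y$ be a cell of mass $p>0$. Since $\iint_{Y\times Y}|\xi-\eta|\,d\mu_t\,d\mu_t\le\cD(\mu_t)$, its mass can be moved to one of its points at a cost of at most $\min(\cD/p,\,rp)\le\sqrt{r\cD}$. Summing over the cells completes the proof.\hfill$\blacksquare$

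\subsection*{Part II: Proof of Theorem~\ref{thm.main}}

We first take countably many weighted agents and \emph{prescribe} which of them are linked at each time. Averaging over these links is linear and acts on each topic separately. We then find finitely many scalar solutions such that two agents are linked exactly when they differ by less than $1$ in all of them. These solutions will be the topics.

\subsubsection*{\bf Step 1 - The layout}
A \emph{layout} is a finite set of \emph{sites} in a finite-dimensional space $V$, together with a compact convex set $K=-K\subset V$. Two sites are \emph{near} if their difference lies in $K$, and \emph{far} otherwise.

\begin{lemma}\label{lm.layout}
After enlarging $V$ and $K$, each of the following can be done without changing which old sites are near.

(a) Given $p\in V$ and $h\in K$, add a site that is near exactly those old sites that lie on $[p-h,p+h]$. One may also add two such sites, far from each other and with midpoint $p$.

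(b) Given near sites $s,s'$, add a \emph{router} from $s$ to $s'$. It consists of three mutually far sites with barycenter $s'$, each near $s$ and no other old site.

(c) Join two layouts by a \emph{bridge}, so that one chosen pair of sites is near and all other pairs across the two layouts are far.
\end{lemma}
\begin{proof}
(a) In $V\oplus\RR e$, take $K'=\conv(K\cup\{\pm e\pm h\})$ and the sites $p\pm e$. The points of $K'$ with $e$-coordinate $1$ form the segment $e+[-h,h]$, and $2e\notin K'$.

(b) Let $e_1,e_2,e_3$ span $\RR^2$ and sum to zero. In $V\oplus\RR^2$, take the sites $s'+e_i$ and $K'=\conv(K\cup\{\pm(s'-s+e_i)\}_{i})$. Consider the functional that vanishes on $V$, equals $1$ at $e_i$ and equals $-1/2$ at the other two vectors. Its maximum on $K'$ is $1$, attained only at $s'-s+e_i$. This gives the claim.

(c) In $V_1\oplus V_2\oplus\RR e$, translate the layouts so that the chosen sites are $0$ and $e$, and take $K'=\conv(K_1\cup K_2\cup\{\pm e\})$. The only point of $K'$ with $e$-coordinate $1$ is $e$.

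In each case the projection to an old space maps $K'$ onto the old convex set, so the old relations persist.
\end{proof}

\emph{The core.} Start with $\RR^5$ and the $\ell_1$ ball of radius $3/2$. For each vertex $v\in\{\pm1\}^5$ take the sites $P_v=v$ and $B_v=0.8v$. Add the $80$ midpoints of the edges of this cube, called \emph{hubs}. The site $P_v$ is near $B_v$ and the five hubs adjacent to $v$. All other distances are at least $1.6$.

For each $v$ and each \emph{type} $\sigma=\pm1$, use Lemma~\ref{lm.layout}(a) to add:
\begin{itemize}
\item two \emph{anchors} $A_{1},A_{-1}$, near $P_v$ and $B_v$ (take $p=1.1v$ and $h=0.3v$);
\item two \emph{gates} $G_{1},G_{-1}$, where $G_j$ is near $A_j$ and $P_v$;
\item a \emph{drain}, near $P_v$.
\end{itemize}
Each hub is the midpoint of two sites $P_v$, and
\begin{equation}\label{eq.balance}
B_v=\tfrac15\sum(\text{hubs at }v),\quad P_v=\tfrac13(B_v+A_1+A_{-1}).
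\end{equation}

\emph{A source.} Start with $\RR^3$ and the unit $\ell_1$ ball. Take $L=0$, the basis vectors $R,E,E'$, and the sites
\[
C_0=\tfrac12(L+E),\qquad C_1=\tfrac13(L+E+E').
\]
The site $L$ is near all of these. The other near pairs are $C_0E$, $C_1E$, $C_1E'$ and $C_0C_1$. For $\beta=0,1$ add a site $Q_\beta$ near $C_\beta$ and $R$, which is possible as $\|C_\beta-R\|_1\le2$. Add a router from $C_\beta$ to $Q_\beta$, and a \emph{sink} near $Q_0$.

For each $(v,\sigma)$ take three sources, said to be of type $\sigma$. Their \emph{outlets} are $P_v$, $G_1$ and $G_{-1}$, respectively. In each source, join $Q_1$ to the outlet by a bridge and add a router from $Q_1$ to the outlet. This router counts as part of the source. The layout $(V,K)$ is now complete.

\subsubsection*{\bf Step 2 - Agents and links}
Fix
\[
q=100,\qquad\lambda=q^{-4},\qquad\kappa=q^{-8}.
\]
We will take $M$ large and then $\eps$ small. Constants in $O(\cdot)$ may depend on $M$. The symbol $o(1)$ denotes a quantity bounded by $C/M+O(\sqrt\eps)$, with $C$ independent of $M$. All bounds are uniform in time, in the agents and in the admissible choices below.

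\emph{Residents} are agents that never change their site, and we name them after it. There is one of mass $1$ at each hub and at each $L,E,E'$, and one of mass $\kappa$ at each $R$. There is one of mass $M$ at each anchor, drain, sink and router site. All other agents are called \emph{light}.

Put $k_1=2$ and $k_{g+1}=k_g+\lceil20\eps^{-1}(2/\lambda)^{k_g}\rceil$. The index $k_g$ is \emph{marked} for the type $\sigma=(-1)^{g+1}$, and there are no other marks. Each type has its own sequence of masses, called admissible if
\[
m_0=\eps,\qquad\rho_k:=m_k/m_{k-1}\in[\lambda/2,2\lambda].
\]
Put $m'_k=q^7m_k$ if $k$ is marked for this type, and $m'_k=q^5m_k$ otherwise. The tails $\bar m_k=\sum_{l\ge k}m_l$ and $\bar m'_k=\sum_{l\ge k}m'_l$ exceed their first terms by less than one percent.

Every source contains light agents $a_k$ and $b_k$, $k\ge0$, of masses $m_k$ and $m_k'$. The agent $b_k$ is always assigned to $R$. The agent $a_k$ is at $L$ for $t\le k$, at $C_\beta$ at time $k+1$, and at $Q_\beta$ at time $k+2$. Here $\beta=1$ if $k$ is marked and $\beta=0$ otherwise. An unmarked $a_k$ then moves to the sink for good, while a marked one moves to the outlet.

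So at time $s_g=k_g+3$ a \emph{generation} of type $\sigma=(-1)^{g+1}$ enters the core. It has a \emph{carrier} at each $P_v$ and a \emph{satellite} at each gate of type $\sigma$, all of mass $m=m_{k_g}$. At the next step each satellite moves to its anchor, where it stays. The carriers alternate between $P_v$ and $B_v$ until a common \emph{exit time} $\tau_g$, at which they are at $P_v$. They then move for good to the drains of type $\sigma$. Exit times are admissible if
\begin{equation}\label{eq.duration}
0\le\tau_g-s_g\le10/m.
\end{equation}
Since $s_{g+1}-s_g\ge20/m$, the generations do not overlap.

Two agents are \emph{linked} at time $t$ if their sites are equal or near, except for the following \emph{critical} pairs of sites. Across these, only the listed links exist.
\begin{itemize}
\item $L,R$: the agent $a_k$ is linked to $b_l$ if $l\ge k$.
\item $L,E$: the agent $a_t$ is linked to $E$.
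\item $L,E'$: the agent $a_t$ is linked to $E'$ if $t$ is marked.
\item An anchor and $P_v$ or $B_v$: the carrier is linked to the satellites of its own generation.
\item A drain and $P_v$: at time $\tau_g$, the carrier is linked to all agents at the drain of its own type.
\end{itemize}
Distinct residents are never linked. A site $Q_1$ and its outlet are never occupied together, so each source evolves independently of the rest.

\subsubsection*{\bf Step 3 - Linear solutions}
A \emph{solution} is a bounded family of numbers $u_i(t)$ in which $u_i(t+1)$ is the mass-weighted mean of $u_j(t)$ over the agents $j$ linked to $i$ at time $t$, including $i$. Suppose that the links of $i$ consist of those of $i'$ and an additional set $I$. Then
\begin{equation}\label{eq.extra}
u_i(t+1)-u_{i'}(t+1)=\frac{\sum_{j\in I}\mathrm{mass}(j)\,[u_j(t)-u_{i'}(t+1)]}{\text{total mass linked to }i}.
\end{equation}
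In particular, a light agent that shares the links of a resident from some time on also shares its value from the next step on. We then call it \emph{absorbed}. This happens to $b_k$ by time $k+2$, to an unmarked $a_k$ by time $k+4$, and to generation $g$ by time $\tau_g+2$.

\begin{lemma}\label{lm.track}
Let the masses and the exit times be admissible, and let $u$ be a solution with $u(0)=O(1)$.

(a) Every resident other than a hub has total variation $O(\eps)$.

(b) Let $\phi$ be a fixed affine function on $V$. If each $u_i(0)$ is within $\sqrt\eps$ of $\phi$ at the site of $i$, then at all times $u_i(t)$ is within $o(1)$ of $\phi$ at the current site of $i$.
\end{lemma}
\begin{proof}
(a) The increment of a resident is at most a constant times the unabsorbed light mass linked to it. In a source this mass is $O(m_t)$ at time $t$. A drain moves twice per generation, each time by $O(m)$. An anchor moves by $O(m)$ at time $s_g$. After that its satellite differs from it by $O(m)$, by~\eqref{eq.extra}, so it moves by $O(m^2)$ per step until the satellite is absorbed. By~\eqref{eq.duration}, this is $O(m)$ per generation. All these bounds sum to $O(\eps)$.

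(b) Call $|u_i(t)-\phi(\text{site of }i)|$ the error of $i$. By (a), residents other than hubs have errors $O(\sqrt\eps)$. A carrier that is at $P_v$ at a time $t<\tau_g$ has the values
\begin{equation}\label{eq.cycle}
\begin{aligned}
u(t+1)&=\tfrac15\textstyle\sum_{\text{hubs }H\text{ at }v}u_H(t)+O(m),\\
u(t+2)&=\tfrac13\big(u+u_{A_1}+u_{A_{-1}}\big)(t+1)+O(m).
\end{aligned}
\end{equation}
Let $e(t)$ be the supremum of the errors of the anchors over all times and of the hubs up to time $t$. By~\eqref{eq.balance} and~\eqref{eq.cycle}, carriers have errors at most $e(t)+O(m)$ for $s_g<t\le\tau_g$. A hub moves only by averaging with two carriers of mass $m$, and it lies midway between their sites. Hence $e(t)$ grows by $O(m)$ at time $s_g$ and by $O(m^2)$ at each later step of the generation. Summation gives $e(t)=O(\sqrt\eps)$.

Every light agent, except a carrier at $B_v$, is linked to some residents. By construction, the weighted barycenter of their sites is within $C/M$ of its next site. The total light mass is $O(\eps)$, so its next error is $o(1)$.
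\end{proof}

A solution \emph{decides} a critical pair of sites if, for all $t\ge2$, two agents at these sites differ by less than $1$ when they are linked and by more than $1$ when they are not. We now construct five solutions that together decide all critical pairs.

\subsubsection*{\bf Step 4 - The sources}
Define three affine functions by the following values on every source:
\[
\begin{array}{c|ccccc}
 &L&R&E&E'&Q_0,\ Q_1,\ \text{sink}\\\hline
x&0&1&1/2&1/2&1-\lambda\\
y&0&1/2&1&1/2&1/2\\
y'&0&q^{-2}&1/2&1&1/2
\end{array}
\]
On the routers and the core they take the value in the last column. The new directions in Lemma~\ref{lm.layout} make this possible. The solutions $x,y,y'$ start from these values, plus an offset $\delta\in[-\sqrt\eps,\sqrt\eps]$ for the agents at $R$, $E$, $E'$, respectively. The offset depends on the solution and on the type. It suffices to study one source, where Lemma~\ref{lm.track} applies regardless of the exit times.

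\emph{The pair $L,R$.} Add at $R$ a massless agent $b_\infty$ linked to all the $a_k$ at $L$, and write $b_{-1}$ for the resident $R$. By~\eqref{eq.extra}, at a time $t\ge2$ and for $k\ge t$, $l\ge-1$,
\begin{equation}\label{eq.tails}
\begin{aligned}
U_l&:=x_{b_l}-x_{b_\infty}=(1+o(1))\,\kappa^{-1}\bar m_{\max(l+1,\,t-1)},\\
W_k&:=x_{a_k}-x_L=(1+o(1))\,\bar m'_k .
\end{aligned}
\end{equation}
We choose the masses so that $\Delta(t):=x_{b_\infty}(t)-x_L(t)-1$ is exactly zero for all $t\ge2$. Outside its own site, $R$ is linked only to $a_{t-2}$, and $L$ only to $a_{t-1}$. Hence
\begin{align*}
x_R(t+1)-x_R(t)&=-(\lambda+o(1))\,\kappa^{-1}m_{t-2},\\
x_L(t+1)-x_L(t)&=(c_t+o(1))\,m_{t-1},
\end{align*}
where $c_t\in\{1/4,1/3\}$ is the value of the affine function at $C_0$ or $C_1$. Together with~\eqref{eq.tails} for $l=-1$, this gives
\[
\Gamma_t:=\frac{\kappa\,[\Delta(t+1)-\Delta(t)]}{m_{t-2}}=(1-\kappa c_t)\rho_{t-1}-\lambda+o(1).
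\]
Also $\Delta(2)=\delta+O(\eps)$. Therefore the map
\[
\delta\mapsto\delta-\Delta(2),\qquad\rho_{t-1}\mapsto\rho_{t-1}-\Gamma_t\quad(t\ge2)
\]
sends $[-\sqrt\eps,\sqrt\eps]\times[\lambda/2,2\lambda]^{\mathbb N}$ into itself. It is continuous in the product topology, because each component involves finitely many steps and the masses are uniformly summable. By the Schauder-Tychonoff theorem, a continuous self-map of a compact convex subset of a locally convex space has a fixed point. Fix the masses at such a point. Then $\Delta(t)=0$ for $t\ge2$, and
\begin{equation}\label{eq.gap}
x_{b_l}-x_{a_k}-1=U_l-W_k,\qquad x_{b_l}-x_L-1=U_l>0 .
\end{equation}
If $l\ge k$, then $U_l\le3q^4m_k$ and $W_k\ge q^5m_k/2$, so $W_k>2U_l$. If $l<k$, then $U_l\ge q^8m_k/2$ and $W_k\le2q^7m_k$, so $U_l>2W_k$. Thus $x$ decides the pair $L,R$.

\emph{The pairs $L,E$ and $L,E'$.} Let $(u,E_*,\chi)$ be $(y,E,1/2)$ or $(y',E',q^{-2})$, and put $\gamma(t)=u_{E_*}(t)-u_L(t)-1$. By Lemma~\ref{lm.track}(a), the limit $\gamma(\infty)=\delta+O(\eps)$ exists. It is affine in $\delta$, so we can choose $\delta$ with $\gamma(\infty)=0$.

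At time $t\ge2$, the agent $a_{t-1}$ reduces $\gamma$ by $(1+o(1))m_{t-1}$ if it is linked to both $L$ and $E_*$. Otherwise $u=y'$, the agent is at $C_0$, and the reduction is $(1/4+o(1))m_{t-1}$. All other agents together change $\gamma$ by at most $2m_t$. Summing from $t$ to infinity gives
\[
m_{t-1}/5\le\gamma(t)\le2m_{t-1}.
\]
In particular, the residents $L$ and $E_*$ differ by more than $1$. By~\eqref{eq.extra}, for $k\ge t$,
\[
u_{E_*}-u_{a_k}-1=\gamma(t)-(1+o(1))\,\chi\bar m'_k .
\]
If $a_k$ is linked to $E_*$, then $k=t$ and $\chi m'_k\ge q^5m_t/2\ge25m_{t-1}$. If it is not, then either $k>t$, or $u=y'$ and $k=t$ is unmarked. In both cases $\chi m'_k\le m_{t-1}/50$. Hence $y$ and $y'$ decide their pairs.

\subsubsection*{\bf Step 5 - The oscillating topic}
Let $\theta\in[0.249,0.251]$. The solution $w$ starts at $0.3\sigma$ on the anchors of type $\sigma$, at $(1+\theta)\sigma$ on the drains of type $\sigma$, and at $0$ elsewhere. Every generation enters the core with $w=0$. The symmetries of the cube preserve the masses, the links and these initial values. So all hubs share one value $h(t)$, and all current carriers share one value $p(t)$.

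Define $\tau_g$ as the first time at which the carriers of generation $g$ are at the sites $P_v$ and $p$ is within distance $1$ of the drains of their type $\sigma$. Values at a given time depend only on earlier links, so this is a valid recursion. For the same reason, Lemma~\ref{lm.track}(a) applies as long as~\eqref{eq.duration} has not been violated.

Assume inductively that the earlier exit times are admissible and that $-0.2\le\sigma h(s_g)\le0$. At time $s_g$ there is no exit, and $h$ changes by $O(m)$. At each return to $P_v$, formula~\eqref{eq.cycle} gives
\[
\sigma p=(\sigma h+0.6)/3+O(\eps).
\]
The exit condition is $\sigma p\ge\theta+O(\eps)$. It fails if $\sigma h<0.14$ and holds if $\sigma h>0.16$. At a return without exit we therefore have $\sigma(p-h)\ge0.09$, and $\sigma h$ grows by
\[
\frac{2m}{1+2m}\,\sigma(p-h)\ge\frac m6 .
\]
So the exit occurs within $3/m$ returns, which proves~\eqref{eq.duration}. All increments of $h$ are $O(m)$, whence
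\begin{equation}\label{eq.swing}
0.14\le(-1)^{g+1}h(\tau_g)\le0.17 .
\end{equation}
After one more step $h$ stays constant until $s_{g+1}$, and the induction continues.

Agents outside the drains are never influenced by agents at the drains. Their values thus lie in $[-0.3,0.3]$ and, for a fixed history of links, do not depend on $\theta$. The value of a drain is then a non-constant affine function of $\theta$. There are countably many finite histories, so we can choose $\theta$ such that a carrier at $P_v$ never differs from a drain by exactly $1$. At $P_v$ one has $\sigma p\ge0$, so the drain of type $-\sigma$ is at distance more than $1$. Hence $w$ decides all pairs involving a drain.

\subsubsection*{\bf Step 6 - The anchors}
Take the affine function equal to $j$ at every anchor $A_j$, to $j/2$ at every gate $G_j$ and throughout its source, and to $0$ at the other sites. The solution $z$ starts from it, with offsets $j\delta_\sigma$ at the anchors of type $\sigma$. Exchanging $j$ and $-j$ preserves the masses and links and reverses the sign of $z(0)$. So all carriers have $z=0$ exactly.

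Fix an anchor $A_1$ of type $\sigma$ and put $\delta(t)=z_{A_1}(t)-1$. This function does not depend on $\delta_{-\sigma}$. As in Step~4, choose $\delta_\sigma=O(\eps)$ so that $\delta(\infty)=0$.

Consider a generation of type $\sigma$ and mass $m$. At time $s_g$ it lowers $\delta$ by $(1/2+o(1))m/M$. For $s_g<t\le\tau_g+1$, formula~\eqref{eq.extra} shows that the satellite has the value
\begin{equation}\label{eq.sat}
1+\delta(t)-(1+o(1))\,m/M,
\end{equation}
and so it lowers $\delta$ by $(1+o(1))m^2/M^2$. At all other times $\delta$ is constant. Thus $\delta(t)>0$ for all $t$: the anchor and the agents it has absorbed differ from every carrier by more than $1$.

The masses of the later generations of type $\sigma$ sum to at most $3\lambda m$. By~\eqref{eq.duration}, for $s_g<t\le\tau_g$ and large $M$,
\[
\delta(t)\le\frac{11m}{M^2}+\frac{3\lambda m}{M}<\frac{m}{2M}.
\]
Hence the value~\eqref{eq.sat} lies in $(0,1)$. By symmetry, $z$ decides all critical pairs involving an anchor.

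\subsubsection*{\bf Step 7 - The confidence sets}
Consider any of the solutions $x,y,y',w,z$ and two equal or near sites, other than the critical pairs assigned to this solution above. Agents at these sites differ by at most a constant smaller than $1$. For $x,y,y',z$ this follows from Lemma~\ref{lm.track}(b). For $w$, the values outside the drains lie in $[-0.3,0.3]$, and agents at the same drain differ by $o(1)$.

For each far pair $s,s'$, the separation theorem gives a linear functional $f$ with $\max_K|f|<1<f(s-s')$. These finitely many functionals depend only on the layout, so they are fixed before $M$ and $\eps$. Take as topics the solutions that start from them, together with $x,y,y',w,z$. By Lemma~\ref{lm.track}(b) and Steps~4--6, for $t\ge2$ linked agents differ by less than $1$ on every topic, and unlinked agents differ by more than $1$ on some topic. After the total mass is normalized, we have a solution of~\eqref{eq.scod} for $t\ge2$ with $\cO=[-1,1]^d$.

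For the second set, take instead one functional $f$ that is injective on the finite set of differences of sites. Let $J$ be the union of closed intervals of a common radius centered at the values $f(s-s')$ for equal or near $s,s'$. Choose the radius so small that $J$ misses the values of the far pairs. The solution starting from $f$ and the solutions $x,y,y',w,z$ then obey~\eqref{eq.scod} with $\cO=J\times[-1,1]^5$.

In both cases, no difference of opinions lies on $\partial\cO$ for $t\ge2$.

\subsubsection*{\bf Step 8 - A density and its samples}
We take time $2$ as the initial time. The \emph{clearance} of agent $i$ is the infimum over $j$ of the distance from the difference of the opinions of $j$ and $i$ to $\partial\cO$ at this time. No carriers are present yet, and the margins obtained above are uniform except for the pair $L,R$. In~\eqref{eq.gap} we have $|U_l-W_k|\ge\max(U_l,W_k)/2$. So all agents except the residents $L$ have positive clearance.

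To remove this exception, repeat the construction with one change: at time $2$, after $\Delta(2)$ and $W_k$ have been evaluated, lower $x_L$ by $\eps^2$. For given masses, this changes all values of $x$ by at most $\eps^2$ and changes $\Gamma_2$ by $O(\eps)$. The later steps obey the same averaging rule. All estimates and the fixed point argument therefore remain valid, and now $L$ has positive clearance too.

Spread the mass of each agent uniformly over a ball centered at its opinion, of radius less than $1$ and less than half its clearance. The normalized result is a compactly supported, absolutely continuous measure $\mu_0$. A point in the ball of $i$ trusts exactly the balls of the agents linked to $i$. After one step, the trajectory coincides with the atomic one.

Put $t_g=\tau_g-2$. Statement (B) follows from~\eqref{eq.swing}, applied to the balls of the hubs. The initial values of $w$ have mass-weighted sum zero. By Lemma~\ref{lm.track}(a), this sum equals $80h(t)+O(\eps)$ at time $t$, which gives (A).

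To prove (C), note that for every $t$ and $\mu_t$-almost every $\xi$ we have $\mu_t(\xi+\partial\cO)=0$ and $\mu_t(\xi+\cO)>0$. Suppose that $\mu^n\to\mu_t$ weakly, with supports in a common compact set. Then $\Phi_{\mu^n}(\xi^n)\to\Phi_{\mu_t}(\xi)$ for every such $\xi$ and every sequence $\xi^n\to\xi$. By the extended continuous mapping theorem, the images of $\mu^n$ under~\eqref{eq.scod} converge weakly to $\mu_{t+1}$. The empirical measures of an i.i.d.\ sequence converge to $\mu_0$ almost surely. By induction, the $n$-agent states converge to $\mu_t$ for every $t$, and (C) follows from (A).\hfill$\blacksquare$

\section{Conclusions and Open Problems}\label{sec.concl}

For bounded opinions, a symmetric confidence set containing a ball produces approximate clusters on a time scale that does not depend on the population. Convergence, however, relies on the finiteness of the group. In a continuum, ever smaller minorities can keep the mean opinion oscillating, even under the HK rule in the maximum norm. Several questions remain.

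\subsubsection*{\bf Norms and Dimensions}
Which norms admit divergent distributions, and in which dimensions? The escape criterion of~\cite{PZ} cannot hold in a normed plane, so planar examples may require a different mechanism.

\subsubsection*{\bf Clustering Rate}
How fast does $\omega_T$ decay? For which sets does $\cD(\mu_t)$ itself tend to zero, without averaging in time?

\subsubsection*{\bf Typical Initial Data}
Our density satisfies infinitely many exact balance conditions. Does convergence hold for generic densities, or for densities that are bounded away from zero on a convex support?

\end{document}
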